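# Faster Approximation Schemes and Lower Bounds for (Size-Constrained) k-Means with Many Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Euclidean $k$-means with outliers asks for $k$ centers that minimize the $k$-means cost of $n$ points in $\mathbb R^d$ after $m$ of them are discarded. Write $(k+m)/\varepsilon=(k/\varepsilon)^{\mu}$. Zhang, Huang, and Feng gave a $(1+\varepsilon)$-approximation in $nd\,(k/\varepsilon)^{O(k\mu/\varepsilon)}$ time. We improve this to
$$nd\cdot(k/\varepsilon)^{O(k\min\{\sqrt\mu,\,1/\varepsilon\}/\varepsilon)}\cdot m^{O(1/\varepsilon)},$$
with no extra centers or outliers. With $n^{O(1)}$ in place of $n$, the bound also holds under arbitrary capacities and lower bounds on the cluster sizes. In particular, these constrained problems have approximation schemes that are fixed-parameter tractable in $k$ for every fixed $\varepsilon$.

We also prove two lower bounds. Under the Exponential Time Hypothesis (ETH), the power of $1/\varepsilon$ in the worst-case exponent $k/\varepsilon^2$ is optimal. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no scheme runs in $f(k,\varepsilon)(ndm)^{O(1)}$ time, even for $k=1$. This answers the question left open by Zhang, Huang, and Feng.

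**Keywords and phrases** Approximation algorithms, clustering, outliers, parameterized complexity

## 1 Introduction

The $k$-means objective charges each point its squared distance to a center, so a few remote points can determine the whole solution. A standard remedy is to let the algorithm discard a prescribed number of points. Many applications also restrict how large or small a cluster may be. We study both requirements together.

▶ **Definition 1** (Euclidean $k$-MeansOut). *An instance consists of a multiset $P\subset\mathbb R^d$ of $n$ points and positive integers $k$ and $m<n$. A solution consists of centers $c_1,\dots,c_k\in\mathbb R^d$ and disjoint clusters $P_1,\dots,P_k\subseteq P$ with $\sum_i|P_i|\ge n-m$. The goal is to minimize $\sum_i\sum_{p\in P_i}\|p-c_i\|^2$. A* size-constrained *instance also specifies integers $l_i\le u_i$ and requires $l_i\le|P_i|\le u_i$ for each $i$.*

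Without outliers or constraints, Feldman, Monemizadeh, and Sohler [10] obtain a $(1+\varepsilon)$-approximation whose only superpolynomial factor is $(k/\varepsilon)^{O(k/\varepsilon)}$. Karthik and Minzer [18] recently proved an almost matching conditional lower bound.

With outliers, the coresets of Feldman and Schulman [11] give a scheme whose running time is exponential in $m$. So do the reductions of Agrawal et al. [1] and of Jaiswal and Kumar [17]. Zhang, Huang, and Feng [21] removed $m$ from the exponent, also for the capacitated and fair variants. To our knowledge, theirs is the fastest published scheme for large $m$ and $d$. It still pays $m^{O(1/\varepsilon)}$ for each of the $k$ clusters, and they asked whether $f(k,\varepsilon)(ndm)^{O(1)}$ time is possible. Table 1 compares the bounds.

**Table 1** $(1+\varepsilon)$-approximations for Euclidean $k$-MeansOut in arbitrary dimension.

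| Running time | Parameters in the exponent of $m$ | Reference |
|---|---|---|
| $nd\,((k+m)/\varepsilon)^{O(m)}(k/\varepsilon)^{O(k/\varepsilon)}$ | $m$ | [17] with [10] |
| $nd\,((k+m)/\varepsilon)^{O(k/\varepsilon)}$ | $k,\varepsilon$ | [21] |
| $nd\,(k/\varepsilon)^{O(k\omega/\varepsilon)}m^{O(1/\varepsilon)}$, where $\omega\le1/\varepsilon$ | $\varepsilon$ | Theorem 2 |

### 1.1 Our Results

For $\varepsilon\in(0,1/2]$, define
$$\mu=\frac{\log((k+m)/\varepsilon)}{\log(k/\varepsilon)},\qquad \omega=\min\{\sqrt\mu,\ 1/\varepsilon\}.$$

▶ **Theorem 2.** *Let $T=(k/\varepsilon)^{O(k\omega/\varepsilon)}m^{O(1/\varepsilon)}$. With probability at least $1/2$, a $(1+\varepsilon)$-approximation can be computed*

*(a) in $ndT$ time for Euclidean $k$-MeansOut, and*

*(b) in $n^{O(1)}dT$ time for every feasible size-constrained instance.*

In base $k/\varepsilon$, the exponent $O(k\mu/\varepsilon)$ of [21] becomes $O((k\omega+\mu)/\varepsilon)$. This gives two separate gains. For moderate $m$, the coefficient of $k/\varepsilon$ drops to its square root. For large $m$, that coefficient stops growing altogether. Part (b) improves the capacitated result of [21] in the same way. We do not treat their fair variant.

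The next theorem limits further improvement. For randomized algorithms, each hypothesis is meant in its randomized form.

▶ **Theorem 3.** *The following hold for $(1+\varepsilon)$-approximating Euclidean $k$-MeansOut.*

*(a) Under ETH, no algorithm runs in $(k/\varepsilon)^{O(k/\varepsilon^{2-\eta})}(nd)^{O(1/\varepsilon^C)}$ time, for any constants $\eta\in(0,1)$ and $C>0$.*

*(b) For $k=1$ and computable $f$, no algorithm runs in $f(\varepsilon)(nd)^{O(1)}$ time unless $\mathrm{FPT}=\mathrm{W}[1]$. Moreover, ETH excludes time $f(\varepsilon)(nd)^{o(\varepsilon^{-1/4})}$, and Gap-ETH excludes time $f(\varepsilon)(nd)^{o(\varepsilon^{-1/3})}$.*

Thus outliers raise the exponent $k/\varepsilon$ of ordinary $k$-means to $k/\varepsilon^2$. They also force the degree of the polynomial to grow as a power of $1/\varepsilon$.

### 1.2 Our Techniques

Earlier sampling algorithms look for the centers of a fixed optimal solution. A small cluster can hide among the outliers, so each center costs a power of $m$. We look for a *substitute*: a center that serves the same number of points at almost the same cost, using no point of the other clusters. Substitution preserves every cluster size, and hence the outlier budget and the size constraints.

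To find a substitute, we repeatedly select the best cluster among the unexplored points. The selected sets are disjoint, and we show that some of them barely meet the other clusters. One such set can be repaired exactly with points from another. The selected sets may also contain parts of the cluster being replaced. We track these parts by a quadratic function that needs only $O(1/\varepsilon^2)$ guessed updates over the entire run.

The square root comes from a trade-off. Guessing $j$ points of the cluster costs $(k/\varepsilon)^{O(j\mu)}$, and it reduces the number of updates to $O(1/\varepsilon+1/(j\varepsilon^2))$.

Several ingredients come from earlier work. The alternative that a greedy solution is either good or overlaps the optimum was used for maximum coverage by Badanidiyuru, Kleinberg, and Lee [3], where losing a fraction of the coverage is allowed. Representing points by nearby known centers appears in [5, 8, 21]. Our candidate centers are generated as in [4, 5, 16].

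## 2 Preliminaries

Let $[t]=\{1,\dots,t\}$, and let $\mathrm{Ball}(c,r)$ be the closed ball of radius $r$ around $c$. Copies of a point count as distinct elements. Write $\Delta(X,c)=\sum_{p\in X}\|p-c\|^2$ and $\Delta(p,Y)=\min_{y\in Y}\|p-y\|^2$. Let $c(X)$ be the centroid of $X$, and let $\Delta(X)=\Delta(X,c(X))$. We count arithmetic operations on reals, and break ties by a fixed rule.

We use the standard relations
$$\Delta(X,c)=\Delta(X)+|X|\,\|c-c(X)\|^2,\tag{1}$$
$$\sqrt{\Delta(X,c')}\le\sqrt{\Delta(X,c)}+\sqrt{|X|}\,\|c-c'\|.\tag{2}$$

▶ **Lemma 4** ([16]). *The mean $\bar q$ of $j$ independent uniform samples from $X$ satisfies $|X|\,\|\bar q-c(X)\|^2\le2\Delta(X)/j$ with probability at least $1/2$.*

The next lemma is $k$-means++ with $k+m$ centers, followed by Markov's inequality. Here $\mathrm{opt}$ is the optimum of the unconstrained instance $(P,k,m)$, which is at least the optimal $(k+m)$-means cost.

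▶ **Lemma 5** ([2]). *Let $\alpha=80(\ln(k+m)+2)$. In $O(nd(k+m))$ time one can find a set $Y$ of at most $k+m$ points such that $\sum_{p\in P}\Delta(p,Y)\le\alpha\cdot\mathrm{opt}$ with probability at least $0.9$.*

In Sections 3–5 we prove the ratio $1+O(\varepsilon)$. Rescaling $\varepsilon$ changes $\omega$ by only a constant factor, so we may assume that $1/\varepsilon$ is an integer and that $\varepsilon\le10^{-8}$. We fix
$$\kappa=2^{13},\qquad\delta=43\kappa\varepsilon<1/100.$$

## 3 The Sampling Algorithm

Our sampler is Algorithm 1. It receives a finite set $F$ of candidate centers, a cost bound $\Gamma>0$, a hint $y^\circ\in\mathbb R^d$, and a positive integer $j$. It returns one member of $F$.

To *guess* means to choose uniformly at random. If a guess is to be made from an empty set, the rest of that step is skipped and its output sets are empty. In step 7 an arbitrary member of $F$ is then returned.

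**Algorithm 1** $\mathrm{Sample}(F,\Gamma,y^\circ,j)$

1. Guess a multiple $b\in[0,\Gamma]$ of $\varepsilon\Gamma/k$ and a power of two $\sigma\in[1,2n)$. Set $\tau=b+\Gamma/k$ and $r_0=2\sqrt{\tau/\sigma}$.
2. Guess $r\in\{r_0,2r_0,4r_0,\dots,\sigma r_0\}$. Call $c$ *$r$-rich* if $r^2\ge\tau$ or $|P\cap\mathrm{Ball}(c,r)|\ge2\sigma$. Let $G$ be the set of $r$-rich members of $F$, and let $L_0=\emptyset$.
3. Repeat $k+k/\varepsilon$ times, or until $G$ is empty: choose $c\in G$ maximizing $\max\{|Q|:Q\subseteq P,\ \Delta(Q,c)\le b\}$, add it to $L_0$, and delete $\mathrm{Ball}(c,4r)$ from $G$.
4. Guess $y\in L_0$, and let $(L_1,W)=\mathrm{Explore}(y,4r)$.
5. Guess $w\in W$ and $y'\in P\cap\mathrm{Ball}(w,r/4)$, and let $(L_2,\cdot)=\mathrm{Explore}(y',r_0)$.
6. Let $(L_3,\cdot)=\mathrm{Explore}\big(y^\circ,6\sqrt{\tau/(j\sigma)}\big)$.
7. Guess and return a member of $L_0\cup L_1\cup L_2\cup L_3$.

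The subroutine Explore inherits $b,\sigma,\tau$. It maintains a set $U$ of explored points and a list $W=(w_1,w_2,\dots)$ of distinct locations called *landmarks*. Its parameters are
$$h=\frac{\tau}{\rho^2},\quad \pi=\min\Big\{1,\frac1{\varepsilon^2h}\Big\},\quad R=\frac{50k^2}{\varepsilon^5},\quad K=\frac{30R}{\varepsilon^4},\quad M=\Big\lceil\frac{4\kappa}{\varepsilon}+\frac{10\min\{\kappa,\sigma/h\}}{\varepsilon^2}\Big\rceil.$$

It also maintains numbers $a_0,a_1$ and a vector $v$, which change only through *instructions*. An instruction names a round in $[R]$ and one of the following $K+3$ actions:

- do nothing;
- add $\varepsilon\tau$ to $a_0$;
- add $\varepsilon h$ to $a_1$;
- for a specified $x\in[K]$, add $(w_x-y)/\pi$ to $v$ if $w_x$ exists.

**Algorithm 2** $\mathrm{Explore}(y,\rho)$

1. Let $F'=F\cap\mathrm{Ball}(y,\rho)$. Start with $U,W,L$ empty and $a_0,a_1,v$ zero. Guess a sequence of $M$ instructions.
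2. For $t=1,\dots,R$:
   - (a) Let $g(c)=\max\{0,\ a_0-2\langle c-y,v\rangle+a_1\|c-y\|^2\}$. Call $(c,B)$ *admissible* if $c\in F'$, $B\subseteq P\setminus U$, and $g(c)+\Delta(B,c)\le b+\delta\tau$. If no pair is admissible, go to step 3.
   - (b) Choose an admissible pair $(c_t,B_t)$ with $|B_t|$ maximum. Add to $L$ both $c_t$ and a minimizer of $g$ over $F'$.
   - (c) Add $B_t$ to $U$, and mark each of its points independently with probability $\pi$. Append to $W$ the center $c_t$ and the marked points of $B_t\setminus\mathrm{Ball}(c_t,\varepsilon\rho)$.
   - (d) Add to $U$ every point of $P$ within distance $2\varepsilon\rho$ of a landmark.
   - (e) Execute the instructions for round $t$.
3. Return $L$ and the first $K$ landmarks (all of them if there are fewer).

For a fixed center, a largest set within a cost budget is found by taking the nearest points first. Hence Algorithm 1 runs in $(n|F|k/\varepsilon)^{O(1)}d$ time.

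### 3.1 An Overview of Analysis

Fix disjoint sets $P_1,\dots,P_k\subseteq P$ and centers $z_1,\dots,z_k\in F$ with $\sum_i\Delta(P_i,z_i)\le\Gamma$. Fix an index $i$ with $P_i\ne\emptyset$, and write
$$X=P_i,\qquad z=z_i,\qquad s=|X|,\qquad Z=\bigcup_{i'\ne i}P_{i'}.$$

From now on, $b,\sigma,\tau$ denote the *correct* values in step 1 of Algorithm 1. That is, $b$ is $\Delta(X,z)$ rounded up to a multiple of $\varepsilon\Gamma/k$, and $s\le\sigma<2s$. We then have $\Delta(X,z)\le b\le\tau$ and $\Gamma\le k\tau$.

We call $c\in F$ a *substitute* if some $Q\subseteq P\setminus Z$ satisfies
$$|Q|=s\qquad\text{and}\qquad\Delta(Q,c)\le b+3\delta\tau.$$

▶ **Lemma 6.** *Algorithm 1 returns a substitute with probability at least*

*(i) $(\varepsilon/k)^{O(1/\varepsilon^2)}/\log^2(2n)$, for every hint, and*

*(ii) $(\varepsilon/k)^{O(1/\varepsilon+1/(j\varepsilon^2))}/\log(2n)$, if $\|y^\circ-z\|\le4\sqrt{\tau/(js)}$.*

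The main step is to show that Explore either finds a substitute or locates $z$ more precisely.

▶ **Lemma 7.** *Suppose that $b$ and $\sigma$ are correct and that $\|y-z\|\le\rho$. With probability $(\varepsilon/k)^{O(M)}$, the output $(L,W)$ of $\mathrm{Explore}(y,\rho)$ satisfies one of the following:*

*(A) $L$ contains a substitute;*

*(B) $s>\kappa\tau/\rho^2$, and $W$ contains a point within distance $\rho/32$ of $z$.*

Repeating outcome (B) over many scales would be too expensive. The choice of $r$ avoids this. After one occurrence of (B), we know a ball of fewer than $2\sigma$ points that contains a constant fraction of $X$. A random point of that ball takes us to a scale at which (B) is impossible.

### 3.2 Proof of Lemma 7

Give every $p\in P$ an independent mark $\xi_p\in\{0,1\}$ with mean $\pi$. The algorithm uses these marks in step 2(c). We reveal them one at a time as points enter $U$, including the points that enter in step 2(d). A marked point of $B_t$ is within $\varepsilon\rho$ of a landmark. Hence every marked point of $U$ is within $2\varepsilon\rho$ of a landmark.

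We analyze a *guided run*, in which step 2(e) is performed with knowledge of $X$. Let $A=X\cap U$ at that step. If $|A|>\kappa h$, the run *overflows* and stops. Otherwise it makes the following updates.

- It raises $a_0$ to the largest multiple of $\varepsilon\tau$ that is at most $\Delta(A,y)$.
- It raises $a_1$ to the largest multiple of $\varepsilon h$ that is at most $|A|$.
- For each marked $q\in X$ that entered $U$ in this round, it adds $(w-y)/\pi$ to $v$, where $w$ is a landmark within $2\varepsilon\rho$ of $q$.

In this run, the next point to enter $U$ is always determined by the marks already revealed. Let $q_1,q_2,\dots$ be the points of $X$ in order of entry, truncated after $\lfloor\kappa h\rfloor$ terms. Every $A\subseteq X$ with $|A|\le\kappa h$ satisfies
$$\Delta(A,y)\le2\Delta(A,z)+2|A|\rho^2\le3\kappa\tau.\tag{3}$$
Call round $t$ *crowded* if $|B_t\cap Z|>\varepsilon^3h$.

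▷ **Claim 8.** *With probability at least $1/2$, the guided run has all of the following properties.*

1. *Every prefix sum of the vectors $(\xi_{q_x}/\pi-1)(q_x-y)$ has norm at most $\kappa\varepsilon\tau/\rho$.*
2. *At most $10\pi\min\{\sigma,\kappa h\}$ of the points $q_x$ are marked.*
3. *There are at most $K$ landmarks.*
4. *At most $R-2$ rounds are crowded.*
5. *If the run overflows, some landmark is within $\rho/32$ of $z$.*

**Proof.** We show that each property fails with probability at most $1/10$.

*Property 1.* The prefix sums form a martingale. We have $(1-\pi)/\pi\le\varepsilon^2h$. By orthogonality of the increments and (3), the last sum has expected squared norm at most $3\kappa\varepsilon^2h\tau=3\kappa(\varepsilon\tau/\rho)^2$. Doob's maximal inequality, applied to the squared norms, bounds the failure probability by $3/\kappa$.

*Property 2.* The expected number of marked points among the $q_x$ is at most $\pi\min\{\sigma,\kappa h\}$. Apply Markov's inequality.

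*Property 3.* Since $g\ge0$, we have $\Delta(B_t,c_t)\le2\tau$. So at most $2h/\varepsilon^2$ points of $B_t$ lie outside $\mathrm{Ball}(c_t,\varepsilon\rho)$. A round therefore creates at most $1+2\pi h/\varepsilon^2\le3/\varepsilon^4$ landmarks in expectation. Apply Markov's inequality.

*Property 4.* For $i'\neq i$, call $p\in P_{i'}$ *central* if $\|p-z_{i'}\|\le\varepsilon\rho/2$. At most $4\Gamma/(\varepsilon\rho)^2\le4kh/\varepsilon^2$ points of $Z$ are not central. The sets $B_t$ are disjoint, so at most $8k/\varepsilon^5$ of them contain more than $\varepsilon^3h/2$ such points.

In every other crowded round, $B_t$ contains more than $\varepsilon^3h/(2k)$ central points of some $P_{i'}$. Charge the round to one such $i'$. Conditioned on the past, one of these points is marked with probability at least $1-e^{-\varepsilon/(2k)}\ge\varepsilon/(4k)$. When this happens, all central points of $P_{i'}$ are within $2\varepsilon\rho$ of a landmark. They all enter $U$, and $i'$ is never charged again.

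The expected number of charged rounds is thus at most $4k^2/\varepsilon$. With probability at least $0.9$, the number of crowded rounds is at most $8k/\varepsilon^5+40k^2/\varepsilon\le R-2$.

*Property 5.* At most $64^2h=\kappa h/2$ points of $X$ lie outside $\mathrm{Ball}(z,\rho/64)$. At an overflow, at least $\lceil h\rceil$ points of $X$ inside this ball have therefore entered $U$. The probability that this many enter and that the first $\lceil h\rceil$ are all unmarked is at most $(1-\pi)^{\lceil h\rceil}\le e^{-1/\varepsilon^2}$. A marked one gives a landmark within $\rho/64+2\varepsilon\rho\le\rho/32$ of $z$. ◁

Fix marks for which the five properties hold. The guided run makes at most $3\kappa/\varepsilon$ increments of $a_0$ by (3), and at most $\kappa/\varepsilon$ increments of $a_1$. By Property 2, it makes at most $10\min\{\kappa,\sigma/h\}/\varepsilon^2$ updates of $v$. By Property 3, some sequence of $M$ instructions therefore makes Explore follow the guided run until that run stops.

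The instructions are independent of the marks, so this sequence is guessed with probability $(R(K+3))^{-M}=(\varepsilon/k)^{O(M)}$. It remains to show that the guided run achieves (A) or (B).

An overflow implies $s>\kappa h$, and Properties 3 and 5 then give (B). So assume there is no overflow. Let $A_t=X\cap U$ at the start of round $t$, and let $g_t$ be the function used in that round. Properties 1 and 2 show that, at this moment,
$$\Big\|v-\sum_{q\in A_t}(q-y)\Big\|\le\frac{\kappa\varepsilon\tau}{\rho}+10\pi\kappa h\cdot\frac{2\varepsilon\rho}{\pi}=\frac{21\kappa\varepsilon\tau}{\rho}.$$
We also have the identity
$$\Delta(A_t,c)=\Delta(A_t,y)-2\Big\langle c-y,\sum_{q\in A_t}(q-y)\Big\rangle+|A_t|\,\|c-y\|^2.$$
Comparing it with $g_t$ term by term, we obtain for all $c\in F'$
$$|g_t(c)-\Delta(A_t,c)|\le\varepsilon\tau+42\kappa\varepsilon\tau+\varepsilon\tau\le\delta\tau.\tag{4}$$

Since $z\in F'$, the pair $(z,X\setminus A_t)$ is admissible. Hence all $R$ rounds take place, and
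$$|B_t|\ge s-|A_t|\qquad\text{for every }t.\tag{5}$$
We distinguish two cases. In both we use that $F'$ has diameter at most $2\rho$.

**Case (1): $|X\setminus A_t|\le\varepsilon^2h$ for some $t$.**

Let $c\in L$ be the minimizer of $g_t$. By (4), $\Delta(A_t,c)\le\Delta(A_t,z)+2\delta\tau$. By (2),
$$\Delta(X\setminus A_t,c)\le\Big(\sqrt{\Delta(X\setminus A_t,z)}+2\varepsilon\sqrt\tau\Big)^2\le\Delta(X\setminus A_t,z)+8\varepsilon\tau.$$
Thus $\Delta(X,c)\le b+3\delta\tau$, and $c$ is a substitute with $Q=X$.

**Case (2): $|X\setminus A_t|>\varepsilon^2h$ for every $t$.**

By Property 4 there are uncrowded rounds $t<t'$. Let $x=|B_t\cap Z|\le\varepsilon^3h$. By (5), $|B_{t'}\setminus Z|\ge\varepsilon^2h/2\ge x$. Let $E$ consist of the $x$ points of $B_{t'}\setminus Z$ nearest to $c_{t'}$. Then
$$\Delta(E,c_{t'})\le2\tau\cdot\frac{x}{\varepsilon^2h/2}\le4\varepsilon\tau,\qquad\text{so}\qquad\Delta(E,c_t)\le8\varepsilon\tau+8x\rho^2\le16\varepsilon\tau.$$

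The sets $A_t$, $B_t\setminus Z$, and $E$ are disjoint and avoid $Z$. Their union has $|A_t|+|B_t|\ge s$ points. By (4) and admissibility, its cost at $c_t$ is at most
$$g_t(c_t)+\delta\tau+\Delta(B_t,c_t)+16\varepsilon\tau\le b+3\delta\tau.$$
Any $s$ of its points show that $c_t$ is a substitute. This proves Lemma 7. ◀

### 3.3 Proof of Lemma 6

Step 1 is correct with probability $\Omega(\varepsilon/(k\log(2n)))$, and we condition on this. The sets $L_0,\dots,L_3$ and $W$ have size $(k/\varepsilon)^{O(1)}$. It therefore suffices to bound the probability that one of the four lists contains a substitute.

**Part (ii).** Since $s>\sigma/2$, the hint is within $\rho=6\sqrt{\tau/(j\sigma)}$ of $z$. In step 6 we have $h=j\sigma/36$. Hence $s\le\kappa h$, which excludes outcome (B), and $M=O(1/\varepsilon+1/(j\varepsilon^2))$. Lemma 7 gives the claim.

**Part (i).** Every call of Explore has $M=O(1/\varepsilon^2)$. Let $r$ be the smallest value in step 2 for which $z$ is $r$-rich. It exists because $(\sigma r_0)^2\ge\tau$, and it is guessed with probability $\Omega(1/\log(2n))$.

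Suppose first that no member of $L_0$ is within $4r$ of $z$. Then $z$ is never deleted from $G$. So $L_0$ has $k+k/\varepsilon$ members, each of which can serve $s$ points at cost at most $b$.

The balls of radius $2r$ around these members are disjoint, and at least $k/\varepsilon$ of them contain none of $z_1,\dots,z_k$. For such a member $c$, each point of $Z\cap\mathrm{Ball}(c,r)$ pays more than $r^2$ in its own cluster. By averaging, there is a $c\in L_0$ for which $x=|Z\cap\mathrm{Ball}(c,r)|$ satisfies $xr^2\le\varepsilon\Gamma/k\le\varepsilon\tau$.

Let $Q$ be the $s$ points nearest to $c$, so that $\Delta(Q,c)\le b$. Either condition in the definition of richness gives $Q\subseteq\mathrm{Ball}(c,r)$.

- If $r^2\ge\tau$, then $x<1$, so $Q$ avoids $Z$.
- Otherwise $x\le\varepsilon\tau/r_0^2\le\sigma$, so the ball contains at least $2\sigma-x\ge s$ points outside $Z$. We exchange $Q\cap Z$ for unused such points, at extra cost at most $xr^2\le\varepsilon\tau$.

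In both cases $c$ is a substitute.

Now suppose that some member of $L_0$ is within $4r$ of $z$. Step 4 guesses it with probability at least $1/|L_0|$, and Lemma 7 applies with $\rho=4r$. Outcome (A) suffices.

In outcome (B) we have $\sigma>\kappa\tau/(16r^2)$, which implies $r>8r_0$. By the minimality of $r$, $\mathrm{Ball}(z,r/2)$ contains fewer than $2\sigma$ points of $P$. With probability at least $1/K$, step 5 guesses a landmark $w$ with $\|w-z\|\le r/8$. Then
$$\mathrm{Ball}(z,r_0)\subseteq\mathrm{Ball}(w,r/4)\subseteq\mathrm{Ball}(z,r/2).$$
At most $\tau/r_0^2=\sigma/4$ points of $X$ lie outside the first ball, so more than $\sigma/4$ lie inside it. Hence $\|y'-z\|\le r_0$ with probability at least $1/8$.

We apply Lemma 7 again with $\rho=r_0$. Outcome (B) is now impossible, because $\kappa\tau/r_0^2=\kappa\sigma/4\ge s$. Multiplying the probabilities proves (i). ◀

## 4 Applications

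### 4.1 The Algorithm for Euclidean k-MeansOut

We first generate the candidates and hints. Let $Y$ be the set from Lemma 5. A *draw* is, with probability $1/2$ each, a uniform member of $Y$ or a point $p\in P$ chosen with probability proportional to $\Delta(p,Y)$. If all these distances vanish, we always use the first option. Let $\mathcal D_j$ be the distribution of the mean of $j$ independent draws, and let $\beta_j=1/(2\alpha j(k+m))$. The following lemma adapts the argument of [4, 5].

▶ **Lemma 9.** *Let $\Delta^*$ be a number with $\sum_p\Delta(p,Y)\le\alpha\Delta^*$, and let $X\subseteq P$ be nonempty. With probability at least $\beta_j^{\,j}/2$, a sample $y\sim\mathcal D_j$ satisfies*
$$|X|\,\|y-c(X)\|^2\le\frac{4\Delta(X)+2\Delta^*/k}{j}.\tag{6}$$

**Proof.** Let $\theta=\Delta^*/(kj|X|)$. For $q\in X$, let $\phi(q)$ be the nearest member of $Y$ if $\Delta(q,Y)\le\theta$, and let $\phi(q)=q$ otherwise.

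A draw selects each member of $Y$ with probability at least $1/(2(k+m))$. It selects each $q$ with $\Delta(q,Y)>\theta$ with probability at least $1/(2\alpha kj|X|)$. So the law of a draw is at least $\beta_j$ times the law of $\phi(q)$ for uniform $q\in X$. For $j$ independent draws, the factor is $\beta_j^{\,j}$.

Applying $\phi$ to $j$ uniform samples moves their mean by at most $\sqrt\theta$. By Lemma 4, the resulting mean satisfies (6) with probability at least $1/2$. ◀

In the next algorithm, $p_0=(\varepsilon/k)^{C_0\omega/\varepsilon}/\log^2(2n)$ for a sufficiently large absolute constant $C_0$.

**Algorithm 3** Constructing a list of center tuples

1. Compute $Y$. Set $J=1/\varepsilon$ and $j=\lceil1/(\varepsilon\omega)\rceil\le J$.
2. Let $F$ consist of $\lceil20k\beta_J^{-J}\rceil$ independent samples from $\mathcal D_J$.
3. Let $\mathcal G$ contain $1$ and all positive numbers $2^x\|p-c\|^2$ with $p\in P$, $c\in F$, and integer $-1\le x\le\log_2n+2$.
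4. For each $\Gamma\in\mathcal G$, perform $\lceil3p_0^{-k}\rceil$ independent trials. A trial draws $y_1,\dots,y_k\sim\mathcal D_j$ independently and outputs $(c_1,\dots,c_k)$, where $c_i=\mathrm{Sample}(F,\Gamma,y_i,j)$.

▶ **Lemma 10.** *Fix disjoint sets $P_1,\dots,P_k\subseteq P$ that omit at most $m$ points, and let $\Delta^*=\sum_i\Delta(P_i)$. With probability at least $0.8$, Algorithm 3 outputs a tuple $(c_1,\dots,c_k)$ for which there are disjoint $Q_1,\dots,Q_k\subseteq P$ with $|Q_i|=|P_i|$ and $\sum_i\Delta(Q_i,c_i)\le(1+O(\varepsilon))\Delta^*$.*

**Proof.** Since $\mathrm{opt}\le\Delta^*$, the hypothesis of Lemma 9 holds with probability at least $0.9$. Given this, with probability at least $1-ke^{-10k}>0.99$, each nonempty $P_i$ has a center $z_i\in F$ satisfying (6) with $J$ in place of $j$. Empty clusters receive arbitrary centers. By (1), the cost $\Delta_F=\sum_i\Delta(P_i,z_i)$ lies between $\Delta^*$ and $(1+6\varepsilon)\Delta^*$.

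If $\Delta_F>0$, its largest term shows that some $\Gamma\in\mathcal G$ lies in $[2\Delta_F,4\Delta_F]$. If $\Delta_F=0$, take $\Gamma=\min\mathcal G$, which is smaller than every positive $\|p-c\|^2$. Consider a trial with this $\Gamma$.

We process the nonempty clusters in order. When $c_i$ is a substitute with respect to the current clustering, we replace $(P_i,z_i)$ by the corresponding pair $(Q_i,c_i)$. This preserves disjointness and all sizes.

The correct values $b_i,\tau_i$ depend only on $(P_i,z_i)$ and $\Gamma$, and $\sum_i\tau_i\le\Gamma/2+\varepsilon\Gamma+\Gamma\le2\Gamma$. All replacements together therefore increase the cost by at most
$$\sum_i\Big(\frac{\varepsilon\Gamma}{k}+3\delta\tau_i\Big)\le7\delta\Gamma\le\Gamma/2.$$
So the cost stays at most $\Gamma$, and Lemma 6 applies at every step. If all steps succeed, the final cost is at most $(1+28\delta)\Delta_F$. This includes the case $\Delta_F=0$, where a cost of at most $\Gamma$ must be zero.

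We claim that each step succeeds with conditional probability at least $p_0$. If $\omega=1/\varepsilon$, this is Lemma 6(i).

Otherwise $\omega=\sqrt\mu$ and $1/(\varepsilon\omega)\le j\le2/(\varepsilon\omega)$. The hint $y_i$ satisfies (6) with probability at least
$$\beta_j^{\,j}/2=(\varepsilon/k)^{O(\mu j)}=(\varepsilon/k)^{O(\omega/\varepsilon)}.$$
We have $4\Delta(P_i)+2\Delta^*/k\le4\tau_i$ and $j\le J$. So both $y_i$ and $z_i$ are then within $2\sqrt{\tau_i/(j|P_i|)}$ of $c(P_i)$, and Lemma 6(ii) applies. Its exponent is $O(1/\varepsilon+1/(j\varepsilon^2))=O(\omega/\varepsilon)$, which proves the claim.

A trial thus succeeds with probability at least $p_0^k$, and all trials fail with probability at most $e^{-3}$. The total failure probability is less than $0.2$. ◀

We apply Lemma 10 to an optimal clustering and return the best listed tuple, discarding the $m$ points farthest from it. We have $|F|=((k+m)/\varepsilon)^{O(1/\varepsilon)}$. Moreover, for $N,x\ge1$,
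$$(\ln N)^x\le(2x)^x\sqrt N,\tag{7}$$
because $\ln N\le2xN^{1/(2x)}$. The factor $\log^{2k}(2n)$ in the number of trials is therefore at most $(2k)^{O(k)}\sqrt n$, and the total time is $n^{O(1)}dT$.

### 4.2 A Coreset-Based Accelerated Algorithm

For a weighted set $S$ and centers $C$, let $\mathrm{cost}_t(S,C)$ be the $k$-means cost after discarding the farthest $t$ units of weight. A point may be discarded fractionally. We use Theorem 3.1 and Remark 3.2 of Huang et al. [14], with Lemma 5 as the initial approximation.

▶ **Lemma 11** ([14]). *In $nd((k+m)/\varepsilon)^{O(1)}$ time one can compute a weighted set $S$ of $((k+m)/\varepsilon)^{O(1)}$ points with the following property. With probability at least $0.8$, $\mathrm{cost}_t(S,C)\in(1\pm\varepsilon)\,\mathrm{cost}_t(P,C)$ for all sets $C$ of $k$ centers and all integers $0\le t\le m$.*

**Proof of Theorem 2(a).** We need integer weights. Let $P'$ contain $1/\varepsilon$ copies of each point of $P$, and let $m'=m/\varepsilon$. For every $C$,
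$$\mathrm{cost}_{m'}(P',C)=\mathrm{cost}_m(P,C)/\varepsilon,\qquad\mathrm{cost}_{m'+1}(P',C)\ge(1-\varepsilon)\,\mathrm{cost}_{m'}(P',C).$$
The inequality holds because the extra discarded point is one of $1/\varepsilon$ remaining copies.

Apply Lemma 11 to $(P',k,m'+1)$ to get $S$. Obtain $S'$ by rounding the weights down to multiples of $1/|S|$. This removes at most one unit of weight, so
$$\mathrm{cost}_{m'+1}(S,C)\le\mathrm{cost}_{m'}(S',C)\le\mathrm{cost}_{m'}(S,C).$$

Multiply the weights of $S'$ and the budget $m'$ by $|S|$. The result is a multiset instance whose costs are proportional to the original costs up to a factor $1\pm2\varepsilon$. It has $((k+m)/\varepsilon)^{O(1)}$ locations and outliers, so $\omega$ changes by only a constant factor. It has at most $2|S|n/\varepsilon$ points, as one sees by taking $t=0$ and letting the centers tend to infinity.

We run the algorithm of Section 4.1 on this instance, storing subsets by their multiplicities. Largest sets within a budget are still found by sorting the locations. In step 2(c) of Explore, a location with $x$ copies in $B_t$ has a marked copy with probability $1-(1-\pi)^x$, which is all that the algorithm needs.

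The size of $\mathcal G$ and the time per trial now depend only polylogarithmically on the number of points. By (7), the run takes $\sqrt n\,dT$ time. Building the coreset and assigning the original points take $nd((k+m)/\varepsilon)^{O(1)}$ time. The success probability is at least $0.6$. ◀

## 5 Extensions to Constrained Cases

Lemma 10 preserves the size of every cluster. To handle size constraints, we only need to change how a tuple is evaluated.

**Proof of Theorem 2(b).** Apply Lemma 10 to an optimal constrained clustering. The sets $Q_i$ are feasible, so it suffices to find an optimal feasible assignment for each listed tuple.

As in [8, 21], this is a minimum-cost flow problem. Each point supplies one unit, which goes either to some $c_i$ at cost $\|p-c_i\|^2$ or to an outlier node at no cost. Node $c_i$ passes between $l_i$ and $u_i$ units to the sink, and the outlier node passes at most $m$. An optimal integral flow can be found in polynomial time. The total time is $n^{O(1)}dT$. ◀

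If the centers must come from a given set, we use that set as $F$ and let $z_1,\dots,z_k$ be optimal centers. The proof of Lemma 10 then works with Lemma 6(i) alone, arbitrary hints, and $\omega=1/\varepsilon$. This gives a running time of the form that Theorem 3(b) excludes for unrestricted centers.

▶ **Corollary 12.** *If the centers are restricted to a given finite set $F\subset\mathbb R^d$, with repetitions allowed, then size-constrained $k$-MeansOut has a randomized $(1+\varepsilon)$-approximation in $(k/\varepsilon)^{O(k/\varepsilon^2)}(n|F|)^{O(1)}d$ time.*

## 6 Lower Bounds

### 6.1 Proof of Theorem 3(a)

We use the following standard consequence of sparsification [15], quasi-linear PCPs [9], and degree reduction [19].

▶ **Lemma 13.** *There are constants $\gamma\in(0,1)$ and $B\in\mathbb N$ with the following property. Consider 3-CNF formulas on $N$ variables, each occurring in at most $B$ clauses. Under ETH, no $2^{N^{1-\Omega(1)}}$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates at least $\gamma N$ clauses.*

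We pass through a coverage problem, as in the facility location hardness of Guha and Khuller [13]. The outliers let us force the centers close to prescribed locations. There, sets of size $O(s)$ produce a gap of order $1/\sqrt s$.

**The set system.** Let $s=\lceil N^{1/(C+2)}\rceil$, and split the variables into $k=\lceil N/s\rceil$ blocks of size at most $s$. The universe consists of the clauses and $Bs$ dummy elements per block. Its size $\nu$ satisfies $N\le\nu\le3BN$. For each block and each assignment to it, the indexed family $\mathcal S$ has one set. This set contains the block's dummies and the clauses satisfied by that assignment, so it has at most $2Bs$ elements.

If the formula is satisfiable, $k$ sets cover the universe.

In the negative case, take any $k$ sets, and suppose that $x$ blocks are not represented. Keep one set for each represented block. The kept sets extend to an assignment, so they miss at least $\gamma N$ clauses. The other $x$ sets cover at most $xBs$ clauses, while $xBs$ dummies are uncovered. Hence at least $\gamma N$ elements are uncovered.

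**The points.** Let $\ell=\lceil\sqrt{2Bs}\,\rceil$, $\zeta=\gamma N/(4\nu)=\Theta(1)$, and $H=\lceil4\nu\ell^2/\zeta^2\rceil$. Each element $u$ gives the point $\ell e_u$, where $e_u$ is a standard basis vector. Each set $S$ gives a *pile* of $H$ copies of a point $f_S$. This point is the indicator vector of $S$, followed by $3\ell^2-|S|$ ones in coordinates private to $S$. Then
$$\|f_S-\ell e_u\|^2=\begin{cases}4\ell^2-2\ell,&u\in S,\\4\ell^2,&u\notin S,\end{cases}$$
and distinct piles are at squared distance at least $4\ell^2$. Set $m=(|\mathcal S|-k)H$, so that at least $kH+\nu$ points must be clustered.

A cover gives a solution of cost $\Lambda=\nu(4\ell^2-2\ell)$. In the negative case, call a pile *served* if some center is within $\zeta$ of it. A center serves at most one pile.

If fewer than $k$ piles are served, at least $H$ clustered points come from unserved piles. The cost is then at least $H\zeta^2\ge4\nu\ell^2\ge\Lambda+\gamma N\ell$.

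Otherwise every center is within $\zeta$ of one of exactly $k$ served piles. At least $\nu$ clustered points lie outside these piles. At most $\nu-\gamma N$ of them are covered elements, which pay at least $4\ell^2-2\ell-4\ell\zeta$ each. The others pay at least $4\ell^2-4\ell\zeta$ each. The cost is at least
$$\Lambda+2\gamma N\ell-4\nu\ell\zeta=\Lambda+\gamma N\ell.$$

A $(1+\varepsilon)$-approximation with $\varepsilon=\zeta/\ell=\Theta(s^{-1/2})$ therefore distinguishes the two cases. Since $nd\le4^sN^{O(1)}$, an algorithm with the running time in Theorem 3(a) would do so in time
$$\exp\big(O(Ns^{-\eta/2}\log N+s^{1+C/2})\big)=2^{N^{1-\Omega(1)}}.$$
This contradicts Lemma 13. ◀

### 6.2 Proof of Theorem 3(b)

Related exact problems are known to be W[1]-hard. These include selecting a cheap cluster with one point from each prescribed group [12], and the geometric median with outliers parameterized by the number of retained points [20]. Like [12], we reduce from Clique and index coordinates by vertices. We need a gap that depends only on the clique size $t$, and we have no groups with which to prevent the selection of a star.

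▶ **Lemma 14.** *Given $t\ge2$ and a graph $(V,E)$ with $|V|\ge2t$, one can construct in polynomial time an instance with $k=1$ and a number $\Lambda>0$ such that the following hold.*

- *If the graph has a $t$-clique, then $\mathrm{opt}\le\Lambda$.*
- *If every $t$ vertices span at most $\binom t2-g$ edges, where $1\le g\le t$, then $\mathrm{opt}\ge(1+g/(54t^4))\Lambda$.*

**Proof.** Let $N=t^2+\binom t2\le\frac32t^2$ and $a=12t$, so that $at\ge8N$. Define $\lambda>0$ by
$$2N+(N-1)\lambda=a^2(N-t)+3at.$$
Each vertex $v$ gives $t$ copies of $ae_v$. Each edge $uv$ gives the point $e_u+e_v+o_{uv}$, where $o_{uv}$ has squared norm $\lambda$ and uses coordinates private to that edge. For instance, $o_{uv}$ may have $\lambda(N-1)^2$ entries equal to $1/(N-1)$. Set $m=n-N$.

It suffices to consider clusters $Q$ with exactly $N$ points. Suppose $Q$ contains $x_v$ copies of $ae_v$ and the points of the edge set $E'$. Let $d_v$ be the degree of $v$ in $E'$. Expand $N\Delta(Q)=N\sum_{p\in Q}\|p\|^2-\|\sum_{p\in Q}p\|^2$, using $\sum_vx_v=N-|E'|$ and the choice of $\lambda$. This gives $N\Delta(Q)=a^2N(N-t)-\Phi$, where
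$$\Phi=a\sum_{uv\in E'}(2x_u+2x_v-3t)+\sum_vd_v^2-a^2\sum_vx_v(t-x_v).$$
Taking all vertex and edge points of a $t$-clique gives the value $\Phi^*=at\binom t2+t(t-1)^2$. Define $\Lambda=a^2(N-t)-\Phi^*/N$.

For the second statement, let $V'=\{v:x_v>t/2\}$ and $D=\sum_v\min\{x_v,t-x_v\}$. Let $E_1$ be the edges of $E'$ inside $V'$, with degrees $d'_v$, and let $E_0=E'\setminus E_1$. We bound the three terms of $\Phi$.

- An edge of $E_1$ contributes at most $at$ to the first term. An edge with an endpoint $u\notin V'$ contributes at most $a(2x_u-t)$. So the first term is at most $at|E_1|-at|E_0|+2aND$.
- The second term is at most $\sum_v(d'_v)^2+4N|E_0|$.
- The third term, including its sign, is at most $-a^2tD/2$.

Since $at\ge8N$ and $a\ge4$, we obtain
$$\Phi\le at(|E_1|-D)+\sum_v(d'_v)^2.$$

If $|V'|\le t$, then $|E_1|\le\binom t2-g$ and $\sum_v(d'_v)^2\le t(t-1)^2$. Hence $\Phi\le\Phi^*-12t^2g$.

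If $|V'|=t+i$ with $i\ge1$, then $\sum_vx_v\ge t(t+i)-D$, so $|E_1|-D\le\binom t2-ti$. Also $\sum_v(d'_v)^2\le2N(t+i)\le6t^3i$. Hence $\Phi\le at\binom t2-6t^3i\le\Phi^*-6t^3$.

In both cases $\Phi\le\Phi^*-6t^2g$. Since $N\Lambda\le a^2N^2\le324t^6$, the lemma follows. ◀

With $g=1$ and $\varepsilon=1/(55t^4)$, a $(1+\varepsilon)$-approximation decides $t$-Clique. This problem is W[1]-hard, and under ETH it has no $f(t)|V|^{o(t)}$-time algorithm [7].

Under Gap-ETH, the same running time does not suffice to distinguish clique number at least $t$ from clique number less than $t/2$ [6]. In the latter case every $t$ vertices miss at least $t/2$ edges, since deleting one endpoint of each missing edge leaves a clique. We may then take $g=t/2$ and $\varepsilon=\Theta(t^{-3})$. This proves Theorem 3(b). ◀

## 7 Conclusions

Replacing optimal clusters by substitutes of the same size gives faster schemes for Euclidean $k$-MeansOut and its size-constrained versions. The factor $m^{O(1/\varepsilon)}$ is paid only once, and the power of $1/\varepsilon$ in the remaining worst-case exponent $k/\varepsilon^2$ is optimal under ETH.

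Three questions remain open:

- Under Gap-ETH, the best degree of the polynomial lies between $\varepsilon^{-1/3}$ and $\varepsilon^{-1}$, even for $k=1$. What is its true order?
- Is $\sqrt\mu$ optimal for intermediate values of $m$?
- Does the approach extend to fairness constraints, where a substitute would have to preserve several counts at once?
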